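\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage[margin=2.67cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\title{Exact Condition Number Asymptotics for Gaussian Process Regression with Unbounded Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of several quantum algorithms for Gaussian Process Regression is governed by the condition number of an $m\times m$ kernel matrix. For bounded kernels and independent, nested data, Lowe, Kim and Bondesan proved that it is asymptotic to $\lambda_1m/(C+\sigma^2)$, where $C$ is an unidentified random variable. We identify $C$ as an explicit constant and remove the boundedness assumption. If the eigenvalues of the integral operator satisfy $\sum_j\lambda_j^{q+1}<\infty$, the condition number is almost surely asymptotic to $\max(\lambda_1m,M_{m,q})/(C+\sigma^2)$, where $M_{m,q}$ is the largest norm of a $q\times q$ principal submatrix. This spectral condition is optimal for every $q$. For arbitrary kernels we prove at least linear growth, and we find necessary and sufficient conditions for the linear formula to hold in probability and almost surely. We also give a finite sample bound and results for dependent data.
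\end{abstract}

\section{Introduction}

Quantum linear system solvers are fast on well conditioned matrices \cite{HHL,Costa}. Their usefulness for Gaussian Process Regression (GPR) therefore depends on how the condition number of a kernel matrix grows with the number $m$ of datapoints.

Lowe, Kim and Bondesan \cite{LKB} answered this question for kernels with bounded diagonal, when the training sets are initial segments of one i.i.d.\ sequence. Their main theorem states that, almost surely,
\begin{equation}\label{eq:LKB}
\kappa_{m,\sigma}\sim\frac{\lambda_1m}{C+\sigma^2}.
\end{equation}
Here $\lambda_1$ is the top eigenvalue of the integral operator, $\sigma^2>0$ is the noise variance, and the random variable $C$ is the limit of the smallest eigenvalue of the matrix. They asked whether $C$ must vanish for kernels that are not almost everywhere zero. They also gave numerical evidence that linear growth persists for unbounded kernels and for freshly drawn samples, and named unbounded kernels and non-i.i.d.\ data as remaining possibilities for an exponential speedup.

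Our main contribution is an exact formula for unbounded kernels. It holds whenever the eigenvalues of the integral operator decay at some polynomial rate, however slow, so the kernel need not even be square integrable. The formula differs from \eqref{eq:LKB}, because the term $\lambda_1m$ competes with a term produced by at most $q$ datapoints. We determine the optimal $q$ from the spectrum. We also compute $C$, characterise the kernels for which \eqref{eq:LKB} itself holds, and show that linear growth survives dependence between the datapoints.

\subsection{Overview of Gaussian Process Regression}

GPR places a centred Gaussian prior with covariance $k$ on an unknown function, which is observed at $x_1,\dots,x_m$ with Gaussian noise of variance $\sigma^2$ \cite{RW}. Write $\mathbf y$ for the observations, $K_m=[k(x_i,x_j)]_{i,j}$, and $\mathbf k_*=[k(x_i,x_*)]_i$ for a test point $x_*$. The posterior mean and variance at $x_*$ are
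$$\mathbf k_*^T(K_m+\sigma^2I)^{-1}\mathbf y,\qquad k(x_*,x_*)-\mathbf k_*^T(K_m+\sigma^2I)^{-1}\mathbf k_*.$$
Priors that model trends usually have unbounded variance $k(x,x)$. Examples are the dot product and polynomial kernels, and their products with the RBF kernel.

\subsection{Quantum Algorithms for GPR}

The runtime bounds of Zhao et al.\ \cite{Zhao}, Chen et al.\ \cite{Chen} and Farooq et al.\ \cite{Farooq}, as tabulated in \cite{LKB}, contain the factors $\kappa^2$, $\kappa$ and $\kappa^2$ respectively, where $\kappa$ is the condition number. The optimal general purpose solver is linear in $\kappa$ \cite{Costa}. None of these bounds is polylogarithmic in $m$ unless $\kappa$ is.

\subsection{Previous Results on Condition Number Asymptotics}

The proof of \eqref{eq:LKB} rests on a theorem of Koltchinskii and Gin\'e \cite{KG}. They show that the spectrum of $K_m/m$, with the diagonal deleted, converges in $\ell_2$ exactly when $k$ is square integrable. For separable feature spaces and an integrable diagonal, convergence of the top eigenvalue is classical \cite{DPR}. Rates and expansions are known under boundedness or Mercer conditions \cite{RBD,BP,SW}.

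General norm bounds follow from matrix concentration \cite{Rudelson,Tropp} and decoupling \cite{KRM}, but these lose logarithmic factors. Tikhomirov \cite{Tikhomirov} avoids the logarithm of the dimension for isotropic vectors whose marginals have $2+\epsilon$ moments. His bound contains the largest squared norm in the sample, up to a constant factor. We borrow his idea of studying the graph of large inner products, but we assume no extra moments and obtain the exact leading term. Collisions of finitely many large entries also determine the top eigenvalue of certain heavy-tailed correlation matrices \cite{Staircase}.

To identify $C$ we split the kernel into a separable part and a part that vanishes almost everywhere. Decompositions of this type are known \cite{Crum,Panchenko,SS}, and we include a proof only to have the form we need.

\section{Results}
\subsection{Main Theorems}

Let $(\chi,\mu)$ be a probability space. A \emph{kernel} is a jointly measurable, symmetric function $k:\chi^2\to\mathbb R$ whose Gram matrices are all positive semi-definite. No integrability is assumed. Put $D(x)=k(x,x)$ and $\chi_R=\{D\le R\}$, so that $|k|\le R$ on $\chi_R^2$. Let $\mathcal D$ be the dense set of $f\in L_2(\mu)$ that vanish outside some $\chi_R$, and define
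$$\lambda_1=\sup\Big\{\iint k(x,y)f(x)f(y)\dd\mu(x)\dd\mu(y):f\in\mathcal D,\ \norm f\le1\Big\}\in[0,\infty].$$
We have $\lambda_1=0$ only if $k=0$ almost everywhere. If $\lambda_1<\infty$, this quadratic form defines a positive operator $T_k$ of norm $\lambda_1$, which is the usual integral operator when $k\in L_2(\mu^2)$. If $T_k$ is compact, we denote its non-zero eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$ and corresponding orthonormal eigenfunctions by $\phi_j$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and set
$$\eta(x)=\sup\{v(x)^2:\ \norm v_{\mathcal H}\le1,\ v=0\ \mu\text{-a.e.}\},\qquad C_*=\operatorname*{ess\,inf}_{x}\eta(x).$$
Lemma \ref{lem:decomp} gives two ways to evaluate $C_*$. If $T_k$ is compact, then
\begin{equation}\label{eq:eta}
\eta(x)=k(x,x)-\sum_j\lambda_j\phi_j(x)^2\quad\text{a.e.}
\end{equation}
If $\mathcal H$ is separable, as it is for any continuous kernel on a separable metric space, then $C_*=0$.

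Except in Theorem \ref{thm:dependent}, $K_m$ is the Gram matrix of $m$ independent points $X_1,\dots,X_m$ with law $\mu$. A \emph{sampling scheme} is any coupling of these samples for different $m$. The data are \emph{nested} if the samples are initial segments of one sequence, and \emph{fresh} if the samples are independent. The eigenvalues of $K_m$ are $\tilde\lambda_{1,m}\ge\dots\ge\tilde\lambda_{m,m}$, and
$$\kappa_{m,\sigma}=\frac{\tilde\lambda_{1,m}+\sigma^2}{\tilde\lambda_{m,m}+\sigma^2},\qquad
M_{m,q}=\max_{I\subset\{1,\dots,m\},\ |I|\le q}\norm{[k(X_i,X_j)]_{i,j\in I}}.$$
Unmarked matrix norms are spectral norms, and a singular matrix has condition number $\infty$. Note that $M_{m,1}=\max_{i\le m}D(X_i)$ and $M_{m,1}\le M_{m,q}\le qM_{m,1}$.

\begin{theorem}\label{thm:main}
Let $q\ge1$ be an integer and let $k$ be a kernel such that $T_k$ is compact and $0<\sum_j\lambda_j^{q+1}<\infty$. Let $\sigma\ge0$ satisfy $C_*+\sigma^2>0$. Then for nested data,
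\begin{equation}\label{eq:main}
\kappa_{m,\sigma}\sim\frac{\max(\lambda_1m,\ M_{m,q})}{C_*+\sigma^2}\qquad(a.s.),
\end{equation}
meaning that the ratio of the two sides tends to $1$.
\end{theorem}

The case $q=1$ is the setting of \cite{LKB} with the bound on the diagonal removed.

\begin{corollary}\label{cor:L2}
For every kernel $k\in L_2(\mu^2)$ with $\lambda_1>0$, every $\sigma>0$ and nested data,
$$\kappa_{m,\sigma}\sim\frac{\max\big(\lambda_1m,\ \max_{i\le m}k(X_i,X_i)\big)}{C_*+\sigma^2}\qquad(a.s.).$$
\end{corollary}

For a bounded diagonal this is \eqref{eq:LKB}, with the deterministic value $C=C_*$. The next result shows that no weaker condition on the eigenvalues can replace the one in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Let $q\ge1$ and let $\lambda_1\ge\lambda_2\ge\dots>0$ tend to $0$, with $\sum_j\lambda_j^{q+1}=\infty$. There is a kernel on a countable probability space, with exactly these non-zero eigenvalues, such that
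$$\Prob\Big(\tilde\lambda_{1,m}\ge\tfrac{q+1}{q}\max(\lambda_1m,M_{m,q})\Big)\to1$$
along a sequence of values of $m$. For this kernel \eqref{eq:main} fails for all $\sigma>0$, even in probability.
\end{theorem}

We now drop all assumptions on the spectrum and determine when the linear formula holds.

\begin{theorem}\label{thm:iff}
Let $k$ be any kernel with $\lambda_1>0$, let $\sigma\ge0$, and put $\Lambda=\lambda_1/(C_*+\sigma^2)\in(0,\infty]$. Under every sampling scheme,
$$\lim_{m\to\infty}\tilde\lambda_{m,m}=C_*,\qquad\liminf_{m\to\infty}\frac{\kappa_{m,\sigma}}m\ge\Lambda\qquad(a.s.).$$
If $\Lambda<\infty$, then:
\begin{enumerate}
\item[(i)] $\kappa_{m,\sigma}/m$ is bounded in probability if and only if $\sup_{t>0}t\,\mu(D>t)<\infty$.
\item[(ii)] $\kappa_{m,\sigma}/m\to\Lambda$ in probability if and only if $t\,\mu(D>t)\to0$ as $t\to\infty$.
\item[(iii)] For nested data, $\kappa_{m,\sigma}/m\to\Lambda$ almost surely if and only if $\int D\dd\mu<\infty$.
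\item[(iv)] For fresh data, $\kappa_{m,\sigma}/m\to\Lambda$ almost surely if and only if $\int D^2\dd\mu<\infty$. In that case the limit holds almost surely under every sampling scheme.
\end{enumerate}
\end{theorem}

Sufficiency in (iii) and (iv) follows from standard laws of large numbers once $C_*$ is known. Parts (i) and (ii) cover operators that have infinite trace and need not be compact. Taking $\sigma=0$ improves the bound $\kappa_{m,0}=\Omega(m)$ of \cite{LKB} whenever $C_*=0$.

\begin{corollary}
If $\lambda_1>0$ and $\mathcal H$ is separable, then $\kappa_{m,0}/m\to\infty$ almost surely.
\end{corollary}

The estimate behind Theorem \ref{thm:main} has a finite sample form that is uniform over kernels.

\begin{theorem}\label{thm:finite}
For every integer $q\ge1$ and every $\epsilon>0$ there is a constant $c(q,\epsilon)$ such that, for all $\mu$, all kernels with $D\le B$ and all $m$,
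$$\Prob\big(\tilde\lambda_{1,m}>M_{m,q}+\epsilon B\big)\le c(q,\epsilon)\Big(\frac mB\Big)^{q+1}\sum_j\lambda_j^{q+1}.$$
\end{theorem}

Write $\norm{\cdot}_{S_p}$ for the Schatten norm, that is, the $\ell_p$ norm of the singular values. Applying the theorem with $B$ enlarged by a multiple of $m\norm{T_k}_{S_{q+1}}$ gives, with probability at least $0.99$,
$$\tilde\lambda_{1,m}\le(q+\epsilon)B+c'(q,\epsilon)\,m\norm{T_k}_{S_{q+1}}.$$
This bound contains no logarithm of the dimension or of the sample size.

Finally, we allow the datapoints to be dependent.

\begin{theorem}\label{thm:dependent}
Let $k$ be a kernel with $\lambda_1>0$, let $\sigma>0$, and let each of $X_1,X_2,\dots$ have law $\mu$.
\begin{enumerate}
\item[(a)] If the sequence is stationary and ergodic, then $\liminf_m\kappa_{m,\sigma}/m>0$ almost surely. If also $\mathcal H$ is separable and $\int D\dd\mu<\infty$, then $\kappa_{m,\sigma}\sim\lambda_1m/\sigma^2$ almost surely.
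\item[(b)] Suppose that, for almost every $x$, the function $k(x,\cdot)$ is not almost everywhere zero. For each $\epsilon>0$ there is $c>0$ such that $\Prob(\kappa_{m,\sigma}\ge cm)\ge1-\epsilon$ for all $m$ and every joint law of the points.
\end{enumerate}
\end{theorem}

\subsection{Worked Examples}

The following examples are analytic, and we take $\sigma>0$ throughout.

\paragraph{The value of $C$.} Let $\mu$ be an atomless law on $\mathbb R^d$, and add $\tau\one_{\{x=y\}}$ to the RBF kernel, where $\tau>0$. This leaves $T_k$ unchanged, so \eqref{eq:eta} gives $C_*=\tau$. The question about $C$ in the supplement to the first version of \cite{LKB} thus has a negative answer in general. For continuous kernels on $\mathbb R^d$ the answer is positive.

\paragraph{Quadratic growth.} Take $k(x,y)=(x\cdot y)e^{-|x-y|^2/2}$ on $\mathbb R^3$, with the Cauchy density $p(x)=\pi^{-2}(1+|x|^2)^{-2}$. The function $\rho(x)=|x|^2p(x)$ is square integrable, so Young's inequality gives
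$$\iint k^2\dd\mu^2\le\iint\rho(x)e^{-|x-y|^2}\rho(y)\dd x\dd y<\infty.$$
Since $\mu(D>t)\sim4/(\pi\sqrt t)$, Corollary \ref{cor:L2} yields
$$\Prob(\sigma^2\kappa_{m,\sigma}\le tm^2)\to\exp\big(-4/(\pi\sqrt t)\big),\qquad t>0.$$
The condition number is therefore quadratic in $m$, with a random coefficient.

With Cauchy data on $\mathbb R^2$ we have $\rho(x)\asymp|x|^{-1}$ at infinity, and the same kernel is no longer square integrable. Now $T_k$ is unitarily equivalent to $\sum_{a=1}^2w_aGw_a$, where $w_a=x_a\sqrt p\in L_6$ and $G$ is convolution with a Gaussian. An operator $f(x)g(-i\nabla)$ with $f,g\in L_6$ has finite $S_6$ norm \cite[Theorem 4.1]{Simon}. Applying this to $w_aG^{1/2}$ gives $\sum_j\lambda_j^3<\infty$, so Theorem \ref{thm:main} holds with $q=2$.

\paragraph{All regimes of Theorem \ref{thm:iff}.} Take $k(x,y)=e^{\alpha x\cdot y}$ with $\alpha>0$ and standard normal data on $\mathbb R^d$. After transfer to Lebesgue measure, the quadratic form has kernel
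$$\sqrt{\rho(x)}\,e^{-\alpha|x-y|^2/2}\sqrt{\rho(y)},\qquad\rho(x)=(2\pi)^{-d/2}e^{(\alpha-1/2)|x|^2}.$$
Hence $\lambda_1<\infty$ exactly when $\alpha\le1/2$. At $\alpha=1/2$ the operator is a convolution of norm $2^{d/2}$, and $t\,\mu(D>t)\sim(\log t)^{d/2-1}/\Gamma(d/2)$. Table \ref{table} lists the consequences.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|}
\hline
\textbf{Parameters}&\textbf{Behaviour of $\kappa_{m,\sigma}/m$}\\\hline
$\alpha<1/4$&tends to $\lambda_1/\sigma^2$ a.s.\ under every sampling scheme\\\hline
$1/4\le\alpha<1/2$&tends to $\lambda_1/\sigma^2$ a.s.\ for nested data, but not for fresh data\\\hline
$\alpha=1/2$, $d=1$&tends to $\sqrt2/\sigma^2$ in probability, but not a.s.\ for nested data\\\hline
$\alpha=1/2$, $d=2$&is bounded in probability, but does not tend to $\lambda_1/\sigma^2$\\\hline
$\alpha=1/2$, $d\ge3$&is not bounded in probability\\\hline
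$\alpha>1/2$&tends to $\infty$ a.s.\\\hline
\end{tabular}
\caption{The kernel $e^{\alpha x\cdot y}$ with standard normal data on $\mathbb R^d$.}
\label{table}
\end{table}

\section{Discussion}

By Theorem \ref{thm:iff}, every fixed kernel that is not almost everywhere zero has $\kappa_{m,\sigma}=\Omega(m)$ on i.i.d.\ data. Unbounded kernels therefore cannot make a runtime bound that is polynomial in $\kappa$ polylogarithmic in $m$. Theorem \ref{thm:main} shows that they can make it much worse, and that the excess is caused by a bounded number of datapoints. As in \cite{LKB}, these conclusions concern runtime bounds that depend on the condition number. They are not lower bounds for all quantum algorithms.

Theorem \ref{thm:dependent} shows that dependence alone does not help either. The well conditioned example in the revised version of \cite{LKB} uses an expanding grid, so its input distribution changes as points are added. Another way out is to let the kernel depend on $m$, for instance through a shrinking length scale. If $D\le1$ and $m\norm{T_k}_{S_{q+1}}\to0$, Theorem \ref{thm:finite} gives $\kappa_{m,\sigma}\le1+(q+\epsilon)/\sigma^2$ with probability tending to $1$.

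Two limitations remain. When the linear formula fails and $T_k$ lies in no Schatten class, we do not obtain an exact formula. Also, the constant in Theorem \ref{thm:finite} grows quickly with $q$, and we have not optimised it.

\section{Methods}
\subsection{Statement and Proof of Lemmas}

The first two lemmas describe the structure of a kernel and the smallest eigenvalue of $K_m$. Let $H$ be the orthogonal complement in $\mathcal H$ of the functions that vanish almost everywhere. Let $\Phi(x)$ be the projection of $k(x,\cdot)$ onto $H$, so that $\langle v,\Phi(x)\rangle=v(x)$ for $v\in H$.

\begin{lemma}\label{lem:decomp}
For every kernel $k$ the following hold.
\begin{enumerate}
\item[(a)] $H$ is separable and $\Phi$ is measurable. The function $k_0(x,y)=k(x,y)-\langle\Phi(x),\Phi(y)\rangle$ is a kernel with diagonal $\eta$, and $k_0(x,\cdot)=0$ a.e.\ for every $x$. If $\mathcal H$ is separable, then $\eta=0$ a.e.
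\item[(b)] $\lambda_1=\sup\{\int v^2\dd\mu:v\in H,\ \norm v_{\mathcal H}\le1\}$.
\item[(c)] If $T_k$ is compact, then $H$ has an orthonormal basis $(e_j)$ with $e_j=\sqrt{\lambda_j}\phi_j$ a.e., so \eqref{eq:eta} holds. Moreover $g(x):=\int k(x,y)^2\dd\mu(y)=\sum_j\lambda_je_j(x)^2\le\lambda_1D(x)$ for every $x$, and
\begin{equation}\label{eq:moment}
\int_{\{D>0\}}g^nD^{1-n}\dd\mu\le\sum_j\lambda_j^{n+1}\qquad(n\ge1).
\end{equation}
\end{enumerate}
\end{lemma}

We record two consequences of (a). For independent points, almost surely,
\begin{equation}\label{eq:struct}
K_m=[\langle\Phi(X_i),\Phi(X_j)\rangle]_{i,j}+\diag(\eta(X_1),\dots,\eta(X_m)).
\end{equation}
The first matrix on the right has the same norm as $\sum_i\Phi(X_i)\otimes\Phi(X_i)$. Since $k_0$ is a kernel, for arbitrary points we also have
\begin{equation}\label{eq:rayleigh}
\norm{K_m}\ge\sum_{i\le m}v(X_i)^2\qquad\text{for every unit vector }v\in H.
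\end{equation}

\begin{lemma}\label{lem:edges}
Under every sampling scheme, $\tilde\lambda_{m,m}\to C_*$ and $\liminf_m\tilde\lambda_{1,m}/m\ge\lambda_1$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
Every $v\in\mathcal H$ is a pointwise limit of linear combinations of the functions $k(x,\cdot)$. It is therefore measurable, and it satisfies $v^2\le\norm v_{\mathcal H}^2D$. For $f\in\mathcal D$ we can thus define $Jf\in\mathcal H$ by $\langle Jf,v\rangle=\int fv\dd\mu$. Then $(Jf)(x)=\int k(x,y)f(y)\dd\mu(y)$, so $\norm{Jf}^2$ is the quadratic form that defines $\lambda_1$. A function in $\mathcal H$ is orthogonal to $J\mathcal D$ exactly when it vanishes a.e. Hence $H$ is the closure of $J\mathcal D$, and $H^\perp$ consists of the functions that vanish a.e.

(a) If $J_R$ is the restriction of $J$ to $L_2(\chi_R)$, then $J_R^*J_R$ is an integral operator with bounded kernel. So $J_R$ is compact and has separable range, and it follows that $H$ is separable. For any orthonormal basis $(e_j)$ of $H$ we have $\Phi(x)=\sum_je_j(x)e_j$, which is measurable. The function $k_0$ is the reproducing kernel of $H^\perp$, which gives the claims about it. If $\mathcal H$ is separable, then $\eta$ is a countable sum of squares of functions in $H^\perp$, so it vanishes a.e.

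(b) Both sides equal the supremum of $(\int fv\dd\mu)^2$ over the unit balls of $\mathcal D$ and $H$.

(c) Now $J$ extends to a bounded map $L_2(\mu)\to H$ with dense range, with $J^*J=T_k$ and $J^*v=v$ a.e. The vectors $e_j=J\phi_j/\sqrt{\lambda_j}$ form the required basis, and $g(x)=\norm{J^*\Phi(x)}^2=\sum_j\lambda_je_j(x)^2$. Since $\sum_je_j^2\le D$, H\"older's inequality gives $g^n\le D^{n-1}\sum_j\lambda_j^ne_j^2$. Integration proves \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edges}]
By \eqref{eq:struct}, $\tilde\lambda_{m,m}\ge C_*$ almost surely. Fix $\epsilon>0$. As $H$ is separable, there is a set $G\subset\{\eta<C_*+\epsilon/2\}$ of positive measure such that $\norm{\Phi(x)-\Phi(y)}^2\le\epsilon$ for $x,y\in G$. Suppose that $X_i,X_j\in G$ with $i\ne j$. Testing \eqref{eq:struct} on the difference of the two coordinate vectors gives $\tilde\lambda_{m,m}\le C_*+\epsilon$. The probability that there is no such pair is at most $m(1-\mu(G))^{m-1}$.

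Next fix $0<a<\lambda_1$. By Lemma \ref{lem:decomp}(b) there are a unit vector $v\in H$ and $R<\infty$ with $\int\min(v^2,R)\dd\mu>a$. By \eqref{eq:rayleigh} and Hoeffding's inequality, $\Prob(\tilde\lambda_{1,m}<am)$ decays exponentially in $m$. Both failure probabilities are summable, so the Borel--Cantelli lemma applies under any coupling.
\end{proof}

The next three lemmas are the core of the paper. The first is Sidorenko's inequality for trees \cite{Sidorenko}, for which we include a short proof along the lines of \cite{LP}.

\begin{lemma}\label{lem:tree}
Let $\nu$ be a finite measure, let $w\ge0$ be bounded, measurable and symmetric, and put $\zeta(x)=\int w(x,y)\dd\nu(y)$. For every tree with $n\ge1$ edges,
$$\int\prod_{\text{edges }\{a,b\}}w(x_a,x_b)\dd\nu^{n+1}\le\int\zeta^n\dd\nu.$$
\end{lemma}

In the other two, $X_1,\dots,X_L$ are independent with law $\mu$, and $\nu=L\mu$. Lemma \ref{lem:small} bounds a matrix with small entries and does not require positive semi-definiteness.

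\begin{lemma}\label{lem:small}
For every even $r\ge2$ there is a constant $c_r$ with the following property. Let $b:\chi^2\to[-1,1]$ be symmetric and measurable, let $A$ be its integral operator on $L_2(\nu)$, and put $\gamma(x)=\int b(x,y)^2\dd\nu(y)$. Suppose that $\gamma\le1$ and $\tr A^r\le1$. Let $Q$ be the $L\times L$ matrix with zero diagonal and off-diagonal entries $b(X_i,X_j)$. Then
$$\Prob(\norm Q>c_r)\le c_r\int\gamma^r\dd\nu.$$
\end{lemma}

Lemma \ref{lem:local} says that a Gram matrix is nearly block diagonal when its operator has small Schatten norm.

\begin{lemma}\label{lem:local}
Let $q\ge1$, let $r$ be the even member of $\{q+1,q+2\}$, and let $0<\delta\le1/2$. Let $h$ be a kernel with $h(x,x)\le1$ and $L\norm{T_h}_{S_{q+1}}\le\delta^2$. Put
$$\gamma(x)=\int h(x,y)^2\dd\nu(y),\qquad\zeta(x)=\nu\{y:|h(x,y)|>\delta\},\qquad\Delta=\int(\zeta^q+\gamma^r)\dd\nu.$$
Outside an event of probability at most $c_{q,\delta}\Delta$, there is a partition of $\{1,\dots,L\}$ into sets of size at most $q$ such that $[h(X_i,X_j)]_{i,j}$ differs from its block diagonal part by at most $2c_r\delta$ in norm. The constant $c_{q,\delta}$ depends only on $q$ and $\delta$.
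\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Points with $\zeta=0$ contribute nothing, so we discard them and assume that $Z=\int\zeta\dd\nu>0$. Consider the function
$$Z^{-1}\prod_{\{a,b\}}w(x_a,x_b)\prod_a\zeta(x_a)^{1-\deg a}.$$
Integrating out leaves one at a time shows that it is a probability density, and that each $x_a$ has marginal density $\zeta/Z$. Under this law the integral in the lemma equals $Z\,\E\prod_a\zeta(x_a)^{\deg a-1}$. The exponents are non-negative and sum to $n-1$, so H\"older's inequality bounds it by $\int\zeta^n\dd\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We estimate sums over paths with distinct vertices, much as cycles with distinct vertices are used in \cite{KV}. We then show that a large eigenvalue would make several independent path sums large at once. Put $s=\int\gamma^r\dd\nu$, which we may assume is at most $1$. Put also $\epsilon=s^{1/(r-1)}$ and $p=r^2$.

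\emph{Step 1: rows.} If $\sum_jQ_{ij}^2\ge r$ for some $i$, then, since each term is at most $1$,
$$\sum_{j_1,\dots,j_r\text{ distinct}}Q_{ij_1}^2\cdots Q_{ij_r}^2\ge r!\ge1.$$
Summed over $i$, the left side has expectation at most $s$. So with probability at least $1-s$, every row of $Q$ has squared norm less than $r$.

\emph{Step 2: iterated kernels.} Define $b_1=b$ and $b_{\ell+1}(x,y)=\int b_\ell(x,z)b(z,y)\dd\nu(z)$. Since $\norm A\le1$,
$$\psi_\ell(x):=\int b_\ell(x,y)^2\dd\nu(y)=\norm{A^{\ell-1}b(x,\cdot)}^2\le\gamma(x)\le1.$$
If $2\ell\ge r$, then $\int\psi_\ell\dd\nu=\tr A^{2\ell}\le1$. H\"older's inequality for the measure $\psi_\ell\dd\nu$ then gives
\begin{equation}\label{eq:psi}
\int\gamma\psi_\ell\dd\nu\le\Big(\int\gamma^{r-1}\psi_\ell\dd\nu\Big)^{1/(r-1)}\le\epsilon\qquad(2\ell\ge r).
\end{equation}

\emph{Step 3: one path sum.} Fix disjoint sets $I_0,\dots,I_p\subset\{1,\dots,L\}$ with coordinate projections $Z_0,\dots,Z_p$, and let $W=Z_0QZ_1Q\cdots QZ_p$. We claim that
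\begin{equation}\label{eq:chain}
\Prob(\norm W>3)\le c\epsilon,\qquad c=1+(2p)^p.
\end{equation}
Let $\overline W$ be the conditional expectation of $W$ given the points indexed by $I_0\cup I_p$. For $i\in I_0$ and $j\in I_p$,
$$\overline W_{ij}=b_p(X_i,X_j)\prod_{a=1}^{p-1}\frac{|I_a|}L.$$
As $p$ is even, the matrix $[b_p(X_i,X_j)]_{i,j\le L}$ is positive semi-definite. Its trace $\sum_i\psi_{p/2}(X_i)$ therefore bounds $\norm{\overline W}$. This trace has mean at most $1$, and variance at most $\int\psi_{p/2}^2\dd\nu\le\epsilon$ by \eqref{eq:psi}. Chebyshev's inequality gives $\Prob(\norm{\overline W}>2)\le\epsilon$.

Each entry of $W$ is a sum of products over paths $(i_0,\dots,i_p)\in I_0\times\dots\times I_p$ with fixed endpoints. We expand its conditional variance over pairs of paths. A pair that agrees only at the endpoints has zero conditional covariance. For any other pair, the conditional covariance is at most the conditional mean of the product, because both paths have the same conditional mean.

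Suppose that two paths agree exactly at the positions $0=a_0<\dots<a_n=p$, where $n\ge2$, and put $\ell_t=a_t-a_{t-1}$. Together they use $n+1+2(p-n)$ indices, so there are at most $L^{n+1+2(p-n)}$ such pairs, counting all choices of endpoints. Integrating out the unshared points shows that the product for each pair has expectation $L^{-(n+1)-2(p-n)}\Theta(\ell_1,\dots,\ell_n)$, where
$$\Theta(\ell_1,\dots,\ell_n)=\int\prod_{t=1}^nb_{\ell_t}(x_{t-1},x_t)^2\dd\nu^{n+1}.$$
Hence the Frobenius norm satisfies
$$\E\norm{W-\overline W}_F^2\le\sum_{n\ge2}\ \sum_{\ell_1+\dots+\ell_n=p}\Theta(\ell_1,\dots,\ell_n).$$
If $n\ge r$, Lemma \ref{lem:tree} with $w=\sum_{\ell\le p}b_\ell^2$ gives $\Theta\le p^n\int\gamma^n\dd\nu\le p^p\epsilon$. If $n<r$, some $\ell_t$ exceeds $r$. In that case keep the factor $t$ and one neighbouring factor $t'$, and integrate out the other factors from the two ends, using $\psi_\ell\le1$. By \eqref{eq:psi} this leaves $\Theta\le\int\psi_{\ell_t}\psi_{\ell_{t'}}\dd\nu\le\epsilon$. There are fewer than $2^p$ terms, so Markov's inequality gives $\Prob(\norm{W-\overline W}>1)\le(2p)^p\epsilon$. This proves \eqref{eq:chain}.

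\emph{Step 4: random colouring.} Take the $N=(r-1)(p+1)$ colours $(\alpha,a)$ with $1\le\alpha\le r-1$ and $0\le a\le p$. Colour the indices uniformly, independently of each other and of the data. Let $Z_{\alpha,a}$ be the coordinate projections onto the colour classes, and let $W_\alpha=Z_{\alpha,0}QZ_{\alpha,1}\cdots QZ_{\alpha,p}$. Given the colouring, the matrices $W_\alpha$ depend on disjoint sets of points. By \eqref{eq:chain},
\begin{equation}\label{eq:boost}
\Prob\big(\min_\alpha\norm{W_\alpha}>3\big)\le(c\epsilon)^{r-1}=c^{r-1}s.
\end{equation}
Now fix data for which all rows of $Q$ have squared norm less than $r$. Choose a unit vector $u$ with $Qu=\theta u$ and $|\theta|=\norm Q$. For each colour projection $Z$,
$$QZu-\frac\theta Nu=\sum_i\Big(Z_{ii}-\frac1N\Big)u_iQ_{\cdot i}$$
is a sum of independent centred vectors, with mean squared norm at most $r/N$. Sum over the $N$ colours and apply Markov's inequality. With probability at least $1/2$ over the colouring, all these vectors have norm at most $\sqrt{2r}$.

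On this event fix $\alpha$ and write $Y_a=QZ_{\alpha,a}$. We have
$$QW_\alpha u-(\theta/N)^{p+1}u=\sum_{a=0}^p(\theta/N)^{p-a}\,Y_0\cdots Y_{a-1}\big(Y_au-(\theta/N)u\big).$$
The right side has norm at most $(p+1)|\theta|^p\sqrt{2r}$. Since $\norm{QW_\alpha u}\le|\theta|\norm{W_\alpha}$, it follows that
$$\norm{W_\alpha}\ge|\theta|^{p-1}\big(|\theta|N^{-p-1}-(p+1)\sqrt{2r}\big)\qquad\text{for every }\alpha.$$
This exceeds $3$ once $|\theta|>\theta_r$, for a constant $\theta_r$ depending only on $r$. Step 1 and \eqref{eq:boost} now give $\Prob(\norm Q>\theta_r)\le s+2c^{r-1}s$. Take $c_r=\max(\theta_r,1+2c^{r-1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
By enlarging $c_{q,\delta}$ we may assume that $\Delta\le(\delta/2)^r$. Lemma \ref{lem:decomp}(c) gives $\gamma\le L\norm{T_h}\le\delta^2$, and so $\zeta\le\gamma/\delta^2\le1$.

Let $w=\one_{\{|h|>\delta\}}$, and join $i\ne j$ when $w(X_i,X_j)=1$. A component of this graph with more than $q$ vertices contains a tree on $q+1$ vertices. There are at most $L^{q+1}(q+1)^{q-1}$ possible trees. By Lemma \ref{lem:tree}, each is present with probability at most $L^{-q-1}\int\zeta^q\dd\nu$. So all components have size at most $q$, except with probability at most $(q+1)^{q-1}\Delta$.

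Split $h=b+b'$ with $b'=hw$, and let $A$ and $A'$ be the operators of $b$ and $b'$ on $L_2(\nu)$. The trace of $(A')^r$ is the integral of a product of factors $b'$ around a cycle of length $r$. Bound one factor by $1$ and the others by $w$. Lemma \ref{lem:tree} then gives
$$\tr(A')^r\le\int\zeta^{r-1}\dd\nu\le\int\zeta^q\dd\nu\le(\delta/2)^r.$$
As $A+A'=LT_h$ and $r\ge q+1$, we obtain $\norm A_{S_r}\le\delta^2+\delta/2\le\delta$. Thus $b/\delta$ satisfies the hypotheses of Lemma \ref{lem:small}. The matrix $Q$ with zero diagonal and entries $b(X_i,X_j)$ therefore has norm at most $c_r\delta$, except with probability at most $c_r\delta^{-2r}\Delta$.

Partition the indices into the components of the graph. Between different components $h(X_i,X_j)=Q_{ij}$. So the Gram matrix minus its block diagonal part equals $Q$ minus its block diagonal part, and this has norm at most $2\norm Q$.
\end{proof}

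The last two lemmas supply the upper bounds in Theorem \ref{thm:iff}.

\begin{lemma}\label{lem:strong}
Suppose that $\int D\dd\mu<\infty$ and that \eqref{eq:struct} holds. Suppose also that the empirical measures $\mu_m$ of the samples satisfy $\int f\dd\mu_m\to\int f\dd\mu$ almost surely, for each measurable $f$ with $|f|\le D$. Then $\norm{K_m}/m\to\lambda_1$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:weak}
Suppose that $\lambda_1<\infty$ and $\tau=\sup_tt\,\mu(D>t)<\infty$. There is a finite function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that for all $m$ and all $\epsilon,u>0$,
$$\Prob\big(\norm{K_m}>(\lambda_1+\epsilon+u)m\big)\le m\,\mu(D>\epsilon m)+\omega(\epsilon)/u.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:strong}]
The lower bound follows from \eqref{eq:rayleigh} and Lemma \ref{lem:decomp}(b). For the upper bound let $(e_j)$ be an orthonormal basis of $H$. Split the first matrix in \eqref{eq:struct} according to $j\le R$ and $j>R$, and bound the second piece by its trace. Since $\eta\le D$, we get
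$$\frac{\norm{K_m}}m\le\norm{\Big[\int e_je_l\dd\mu_m\Big]_{j,l\le R}}+\frac Rm+\int\Big(\sum_{j>R}e_j^2+D\one_{\{D>R\}}\Big)\dd\mu_m.$$
The first term has a limit that is at most $\lambda_1$, by Lemma \ref{lem:decomp}(b). The limit of the last term tends to $0$ as $R\to\infty$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
We apply Rudelson's symmetrisation argument \cite{Rudelson} to each dyadic range of $D$ separately. It uses the following inequality \cite[Theorem 4.1.1]{Tropp}. For fixed symmetric $n\times n$ matrices $A_i$ and independent uniform signs $\xi_i$,
$$\E\Big\lVert\sum_i\xi_iA_i\Big\rVert\le\sqrt{2\log(2n)}\,\Big\lVert\sum_iA_i^2\Big\rVert^{1/2}.$$
For $j\ge0$ put $\beta_j=2^{-j}\epsilon$ and $G_j=\{\beta_jm/2<D\le\beta_jm\}$. Let $N_j$ count the points in $G_j$, so that $\E N_j\le2\tau/\beta_j$. Define
$$U_j=\frac1m\sum_{i:X_i\in G_j}\Phi(X_i)\otimes\Phi(X_i),\qquad z_j=\E\norm{U_j-\E U_j}<\infty.$$
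By Lemma \ref{lem:decomp}(b), every finite sum of distinct $\E U_j$ has norm at most $\lambda_1$. The summands of $U_j$ act on a space of dimension at most $N_j$, and their squares sum to at most $\beta_jU_j$. Symmetrisation and the inequality above, followed by the Cauchy--Schwarz and Jensen inequalities, give
$$z_j\le2\,\E\sqrt{2\beta_j\log(2+2N_j)\norm{U_j}}\le\sqrt{a_j(\lambda_1+z_j)},\qquad a_j=8\beta_j\log(2+4\tau/\beta_j).$$
Hence $z_j\le a_j+\sqrt{a_j\lambda_1}$. The sum $\omega(\epsilon)=\sum_j(a_j+\sqrt{a_j\lambda_1})$ is finite, is independent of $m$, and tends to $0$ with $\epsilon$. On the event $M_{m,1}\le\epsilon m$, equation \eqref{eq:struct} gives
$$\norm{K_m}/m\le\epsilon+\lambda_1+\sum_j\norm{U_j-\E U_j}.$$
A union bound and Markov's inequality finish the proof.
\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $V_m=\max(\lambda_1m,M_{m,q})$. By Lemma \ref{lem:edges}, the denominator of $\kappa_{m,\sigma}$ tends to $C_*+\sigma^2$. The same lemma and the inequality $\norm{K_m}\ge M_{m,q}$ give $\liminf_m\norm{K_m}/V_m\ge1$. It remains to prove that $\limsup_m\norm{K_m}/V_m\le1$ almost surely.

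\emph{Step 1: removing a finite rank part.} Fix $0<\delta\le1/2$ and let $r$ be as in Lemma \ref{lem:local}. Choose $R\ge1$, at most the rank of $T_k$, with $\sum_{j>R}\lambda_j^{q+1}\le\delta^{2(q+1)}$. Using the basis of Lemma \ref{lem:decomp}(c), set
$$k'(x,y)=k(x,y)-\sum_{j\le R}e_j(x)e_j(y).$$
This is a kernel with $k'(x,x)\le D(x)$ and $\int k'(x,y)^2\dd\mu(y)=\sum_{j>R}\lambda_je_j(x)^2\le g(x)$. Write $K_m=F_m+K_m'$, where $K_m'$ is the Gram matrix of $k'$. By the strong law of large numbers,
$$\frac{\norm{F_m}}m=\norm{\Big[\frac1m\sum_{i\le m}e_j(X_i)e_l(X_i)\Big]_{j,l\le R}}\to\lambda_1\qquad(a.s.).$$

\emph{Step 2: the remainder is nearly block diagonal.} Let $L$ range over $1,2,4,\dots$ and put $h_L=L^{-1}k'\one_{\chi_L\times\chi_L}$. The operator $LT_{h_L}$ is a compression of $\sum_{j>R}\lambda_j\phi_j\otimes\phi_j$, so Lemma \ref{lem:local} applies to $h_L$. Denote the quantities in that lemma by $\gamma_L$, $\zeta_L$ and $\Delta_L$. Both functions vanish where $D=0$. Elsewhere
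$$\gamma_L\le\frac gL\one_{\{D\le L\}},\qquad\zeta_L\le\frac{\gamma_L}{\delta^2}\le\frac g{\delta^2D}.$$
Summing geometric series gives $\sum_LL\gamma_L^r\le2g^rD^{1-r}$ and
$$\sum_LL\zeta_L(x)\le\int\sum_LL^2\one_{\{\delta L<|k'(x,y)|\}}\dd\mu(y)\le\frac{2g(x)}{\delta^2}.$$
In particular $\sum_LL\zeta_L^q\le2\delta^{-2q}g^qD^{1-q}$. By \eqref{eq:moment},
$$\sum_L\Delta_L\le2\delta^{-2q}\sum_j\lambda_j^{q+1}+2\sum_j\lambda_j^{r+1}<\infty.$$
By the Borel--Cantelli lemma, almost surely the conclusion of Lemma \ref{lem:local} holds for all large $L$.

Given $m$, let $L=L(m)$ be the least power of $2$ that is at least $\max(m,M_{m,1})$. Then $X_1,\dots,X_m\in\chi_L$, so $K_m'/L$ is a principal submatrix of $[h_L(X_i,X_j)]_{i,j\le L}$. Restrict the partition to $\{1,\dots,m\}$, and let $E_m$ be the corresponding block diagonal part of $K_m'$. For all large $m$,
$$\norm{K_m'-E_m}\le2c_r\delta L.$$
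Since $0\preceq K_m'\preceq K_m$, we also have $E_m\succeq0$ and $\norm{E_m}\le M_{m,q}$.

\emph{Step 3: the two parts are nearly orthogonal.} We use Kittaneh's inequality \cite{Kittaneh},
$$\norm{F_m+E_m}\le\max(\norm{F_m},\norm{E_m})+\norm{F_m^{1/2}E_m^{1/2}}.$$
It follows by taking $Y=[F_m^{1/2}\ \ E_m^{1/2}]$ in $\norm{YY^T}=\norm{Y^TY}$. The blocks of $E_m$ are positive semi-definite and have size at most $q$, so $E_m\preceq q\diag(E_m)$. Put $f=\sum_{j\le R}e_j^2\in L_1(\mu)$. For every $a>0$,
\begin{align*}
\norm{F_m^{1/2}E_m^{1/2}}^2&\le\tr(F_mE_m)\le q\sum_{i\le m}f(X_i)D(X_i)\\
&\le qa\sum_{i\le m}f(X_i)+qL\sum_{i\le m}f(X_i)\one_{\{D(X_i)>a\}}.
\end{align*}
Divide by $L^2$ and use $L\ge m$ and the strong law. The upper limit is at most $q\int_{\{D>a\}}f\dd\mu$, which tends to $0$ as $a\to\infty$. Thus $\lVert F_m^{1/2}E_m^{1/2}\rVert=o(L)$ almost surely.

The three steps give $\norm{K_m}\le V_m+(2c_r\delta+o(1))L$ almost surely. Since $L\le2\max(1,1/\lambda_1)V_m$, letting $\delta\to0$ along a sequence completes the proof.
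\end{proof}

Corollary \ref{cor:L2} is the case $q=1$, because $\sum_j\lambda_j^2=\iint k^2\dd\mu^2$. The construction for Theorem \ref{thm:sharp} is given in the supplementary material.

\begin{proof}[Proof of Theorem \ref{thm:iff}]
The first assertion follows from Lemma \ref{lem:edges}. If $\Lambda<\infty$, the denominator of $\kappa_{m,\sigma}$ is bounded below by $C_*+\sigma^2>0$ and converges to that value. It therefore suffices to prove (i)--(iv) for $\norm{K_m}/m$, with limit $\lambda_1$. The lower bound is already in Lemma \ref{lem:edges}.

\emph{Sufficiency.} For (i), use Lemma \ref{lem:weak} with $m\,\mu(D>\epsilon m)\le\tau/\epsilon$, taking first $\epsilon$ and then $u$ large. For (ii), fix $u$ in the same lemma, let $m\to\infty$, and then let $\epsilon\to0$. Part (iii) follows from Lemma \ref{lem:strong} and the strong law. For (iv) we use the theorem of Hsu and Robbins \cite{HR}: if $f\in L_2(\mu)$ and $\epsilon>0$, then $\sum_m\Prob(|\int f\dd\mu_m-\int f\dd\mu|>\epsilon)<\infty$. This verifies the hypothesis of Lemma \ref{lem:strong} under every sampling scheme.

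\emph{Necessity.} Since $\norm{K_m}\ge M_{m,1}$, for every $a>0$ we have
\begin{equation}\label{eq:max}
\Prob(\norm{K_m}>am)\ge1-\exp\big(-m\,\mu(D>am)\big).
\end{equation}
Suppose that $t_n\mu(D>t_n)\to\ell\in(0,\infty]$ for some $t_n\to\infty$. Along $m=\lfloor t_n/a\rfloor$, the right side of \eqref{eq:max} has lower limit at least $1-e^{-\ell/a}$. Taking $a=2\lambda_1$ excludes convergence in probability to $\lambda_1$. If $\ell=\infty$, letting $a$ be arbitrary excludes boundedness in probability.

If $\int D\dd\mu=\infty$, then $\sum_m\mu(D>am)=\infty$ for every $a$. For nested data the independent events $\{D(X_m)>am\}$ then occur infinitely often. If $\int D^2\dd\mu=\infty$, then $\sum_mm\,\mu(D>am)=\infty$, so the probabilities in \eqref{eq:max} have infinite sum. For fresh data those events are independent, and they too occur infinitely often. In both cases $\limsup_m\norm{K_m}/m=\infty$ almost surely.
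\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Choose $\delta\le1/2$ with $2c_r\delta\le\epsilon$, where $r$ is as in Lemma \ref{lem:local}. Put $t=(m/B)^{q+1}\sum_j\lambda_j^{q+1}$. By enlarging the constant we may assume that $t\le\delta^{2(q+1)}$. Lemma \ref{lem:local} then applies to $h=k/B$ with $L=m$. Here $\gamma=mg/B^2\le1$ and $\zeta\le\gamma/\delta^2$, so \eqref{eq:moment} and $D\le B$ give
$$\Delta\le(1+\delta^{-2q})\frac{m^{q+1}}{B^{2q}}\int g^q\dd\mu\le(1+\delta^{-2q})\,t.$$
Outside an event of probability at most $c_{q,\delta}\Delta$, the matrix $K_m$ is within $\epsilon B$ of a block diagonal matrix of norm at most $M_{m,q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dependent}]
(a) The ergodic theorem, \eqref{eq:rayleigh} and Lemma \ref{lem:decomp}(b) give $\liminf_m\norm{K_m}/m\ge\lambda_1$. Also $\tilde\lambda_{m,m}\le D(X_1)$, which proves the first claim.

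If $\mathcal H$ is separable, then $k_0(X_i,X_j)^2\le\eta(X_i)\eta(X_j)=0$ almost surely. So \eqref{eq:struct} holds without independence, and Lemma \ref{lem:strong} gives $\norm{K_m}/m\to\lambda_1$. By ergodicity, the set $G$ in the proof of Lemma \ref{lem:edges} is visited infinitely often, so $\tilde\lambda_{m,m}\to0$.

(b) By Lemma \ref{lem:decomp}(a), the hypothesis implies that $\Phi\ne0$ a.e. Given an orthonormal basis $(e_j)$ of $H$, we can therefore choose an integer $R$ such that
$$G=\Big\{x:\ D(x)\le R,\ \sum_{j\le R}e_j(x)^2\ge1/R\Big\}$$
has measure at least $1-\epsilon/2$. By Markov's inequality, for any joint law, at least $m/2$ of the points lie in $G$ with probability at least $1-\epsilon$. On this event $\tilde\lambda_{m,m}\le R$, and averaging \eqref{eq:rayleigh} over the vectors $e_j$ with $j\le R$ gives $\norm{K_m}\ge m/(2R^2)$. The claim holds with $c=1/(2R^2(R+\sigma^2))$.
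\end{proof}

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
\setcounter{section}{0}

\section{Counterexample Without Summability}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Split the positive integers into consecutive finite blocks $J_1,J_2,\dots$ with $\sum_{j\in J_n}\lambda_j^{q+1}\ge n$. Put $m_0=q$, and choose increasing integers $m_n$ such that
$$\sum_{j\in J_n}\frac{\lambda_j}{\lambda_1m_n}\le\frac{2^{-n}}{m_{n-1}}.$$
Take $\chi=\{0,1,2,\dots\}$. For $j\in J_n$ define
$$\mu(\{j\})=\frac{\lambda_j}{\lambda_1m_n},\qquad k(j,j)=\lambda_1m_n.$$
Give the remaining mass to the point $0$, and set all other values of $k$ to zero. Then $T_k$ is diagonal with non-zero eigenvalues $\lambda_j$. Since $\chi$ is countable, $\mathcal H$ is separable and $C_*=0$.

Draw $m=m_n$ points. The probability that one of them lies in a block later than $J_n$ is at most $m_n\sum_{l>n}2^{-l}/m_{l-1}\le2^{-n}$. Otherwise every diagonal entry is at most $\lambda_1m$, and so $\max(\lambda_1m,M_{m,q})\le q\lambda_1m$.

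Let $N_j$ count the points equal to $j$. For $j\in J_n$ we have $\mu(\{j\})\le1/m$ and $m\ge q+1$, so
$$\Prob(N_j\ge q+1)\ge\binom m{q+1}\mu(\{j\})^{q+1}\Big(1-\frac1m\Big)^m\ge\frac14\Big(\frac{\lambda_j}{(q+1)\lambda_1}\Big)^{q+1}.$$
Multinomial counts satisfy $\Prob(N_j\le q\text{ for all }j\in J_n)\le\prod_{j\in J_n}\Prob(N_j\le q)$ \cite{Mallows}. By the choice of $J_n$, this product is at most $e^{-cn}$, where $c=\frac14((q+1)\lambda_1)^{-q-1}$.

With probability tending to $1$, some $j\in J_n$ is therefore drawn at least $q+1$ times. Then $K_m$ has a principal submatrix of size $q+1$ whose entries all equal $\lambda_1m$, and so $\tilde\lambda_{1,m}\ge(q+1)\lambda_1m$. This proves the first claim. The failure of \eqref{eq:main} follows, because $\tilde\lambda_{m,m}\to C_*$ by Lemma \ref{lem:edges}.
\end{proof}

\end{document}
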